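# Exact Nonparametric Interaction Selection with Exponentially Many Weakly Dependent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the selector of Dong and Wu (2022), which backfits local constant smoothers and optimizes their inverse bandwidths under a total budget $\tau$. We assume a Gaussian kernel, sub-Gaussian errors, $d$ weakly dependent predictors with regular densities on a cube, and a fixed set of smooth effects with nonzero boundary slopes. For every sufficiently large fixed $\tau$, the optimizer recovers the interactions exactly with probability tending to one, even when $\log d$ is a small multiple of the sample size $n$. This order is optimal. The main effects are recovered exactly under strong heredity, and without heredity after a thresholding step. For independent predictors, $\tau$ may grow subject to $\tau^5\log(dn)=o(n)$, provided that $d$ is fixed or one backfitting adjustment is omitted. Two counterexamples show that the exponent five cannot be lowered and that thresholding cannot in general be dropped.

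*Key words and phrases:* Backfitting, boundary bias, heredity, local constant smoothing, selection consistency, ultrahigh dimension.

## 1. Introduction

Modern data sets often contain far more predictors than observations, and the number of candidate interactions is larger still. We ask when the important ones can be identified exactly, without a parametric model.

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[-1,1]^d$ and

$$Y=\alpha+\sum_{j=1}^d m_j(X_j)+\sum_{j<k}m_{jk}(X_j,X_k)+\epsilon. \tag{1.1}$$

For identifiability, each component vanishes whenever one of its arguments is zero. A *term* is a set $u$ of one or two indices, and $\mathcal U$ is the set of all terms. The set $\mathcal S=\{u:m_u\ne0\}$ consists of the important main effects $\mathcal M$ and the important interactions $\mathcal I$. We call $j$ an *orphan* if $j\notin\mathcal M$ but $j$ belongs to a pair in $\mathcal I$. Strong heredity means that the set $\mathcal O$ of orphans is empty.

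For quadratic regression, interaction selection has been studied by Choi, Li and Zhu (2010), Bien, Taylor and Tibshirani (2013), and Hao, Feng and Zhang (2018), among others. In the nonparametric case, Lin and Zhang (2006) penalized smoothing spline components, and Radchenko and James (2010) treated high dimensions by penalized basis expansions under strong heredity. He, Wang and Lv (2018) thresholded estimated derivatives, and Park, Kim and Kim (2026) learned components with neural networks.

A different approach lets the data choose kernel scales. Hall, Li and Racine (2007) showed that cross-validation can smooth out irrelevant predictors. Wu and Stefanski (2015) and White, Stefanski and Wu (2017) placed a budget on inverse bandwidths. Feng, Wu and Stefanski (2018) used favored bandwidths for ultrahigh-dimensional screening, which requires marginal signals. For reproducing kernel objectives, Jordan, Liu and Ruan (2021) obtained exactly sparse scales by controlling gradients in the noise directions. We use the same general idea.

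The closest work is that of Dong and Wu (2022), who extended the budget method to (1.1). Their Theorem 1 concerns fixed $d$, with $\tau\to\infty$ and $\tau^4/n\to0$. It asserts that the bandwidths of important terms tend to zero in probability and that the others tend to infinity (the two limits are interchanged in the printed statement). An inverse bandwidth that tends to zero need not equal zero, and they leave diverging $d$ as an open problem.

We treat both issues for a Gaussian kernel, weakly dependent predictors, and a fixed set of smooth effects with nonzero boundary slopes. We prove a finite-sample theorem, uniform over a range of budgets, in which every unimportant term other than an orphan receives an inverse bandwidth of exactly zero. Orphans are removed by thresholding. At a large fixed budget, the theorem allows $d=e^{cn}$. To our knowledge, it is the first result for this selector that gives exact zeros or permits diverging dimension.

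We also show that the conclusion of Dong and Wu can fail within their range of $\tau$, even with independent uniform predictors, Gaussian errors and analytic components. Their technical conditions appear in a supplement that we have not been able to consult. We therefore do not claim that our conditions are weaker than theirs, but any valid version of their theorem must exclude our examples.

Sections 2 and 3 describe the estimator and the selector. Section 4 states the main theorem, Section 5 gives the counterexamples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Backfitting Estimation

### 2.1. Local constant smoothing

Give each term $u$ an inverse bandwidth $\lambda_u\ge0$. For responses $W_1,\ldots,W_n$, define

$$(S_uW)(x_u)=\frac{\sum_i\exp(-\lambda_u^2|x_u-X_{iu}|^2/2)W_i}{\sum_i\exp(-\lambda_u^2|x_u-X_{iu}|^2/2)}.$$

Let $Z_j$ be the operator that sets $x_j=0$. Then $A_u=\prod_{j\in u}(I-Z_j)$ enforces identifiability, and $A_uS_u=0$ when $\lambda_u=0$.

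### 2.2. Backfitting algorithm

Fix $\kappa\in\{0,1\}$. Start from $\hat\alpha=\bar Y$ and $\hat m_u=0$, and repeat the following steps.

1. For each pair $u=\{j,k\}$ in lexicographic order, compute $z=S_u(Y-\hat\alpha-\sum_{v\ne u}\hat m_v)$. Set $\hat m_u=A_uz$ and add $z(0,0)$ to $\hat\alpha$. Form the *transfers* $t_{u,j}=(I-Z_j)Z_kz$ and $t_{u,k}=(I-Z_k)Z_jz$. Add $\kappa t_{u,j}$ to $\hat m_j$ and $\kappa t_{u,k}$ to $\hat m_k$.
2. For $j=1,\ldots,d$, compute $z=S_j(Y-\hat\alpha-\sum_{v\ne\{j\}}\hat m_v)$. Set $\hat m_j=A_jz$ and add $z(0)$ to $\hat\alpha$.
3. Set $\hat\alpha$ to the sample mean of $Y-\sum_u\hat m_u$.

The choice $\kappa=1$ is exactly the algorithm of Dong and Wu. The choice $\kappa=0$ omits the transfers, which Step 2 would overwrite. We analyze both.

## 3. Selection of Main and Interaction Effects

Let $R(\lambda)$ be the mean squared residual at the backfitting limit. The selector solves

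$$\min_\lambda R(\lambda)\quad\text{subject to}\quad\lambda_u\ge0,\qquad\sum_{u\in\mathcal U}\lambda_u=\tau. \tag{3.1}$$

Given an optimizer $\hat\lambda$ and its fitted components $\hat m_u$, put

$$\widehat{\mathcal M}=\{j:\hat\lambda_j>0\},\qquad\widehat{\mathcal I}=\{\{j,k\}:\hat\lambda_{jk}>0\},\qquad\widetilde{\mathcal M}=\{j:\sup|\hat m_j|>\tau^{-1/2}\}.$$

The first two sets are those of Dong and Wu. The third requires no further fitting or tuning.

## 4. Consistency

We use the following conditions.

**Condition 1.** $E(e^{t\epsilon}\mid\mathbf X)\le e^{\sigma^2t^2/2}$ for all real $t$.

**Condition 2.** Each $X_j$ has a density $f_j$ on $[-1,1]$ that lies between $1/C_f$ and $C_f$ and is $C_f$-Lipschitz.

**Condition 3.** For every index set $J$ with $|J|\le4$, the vector $X_J$ has density $q_J\prod_{j\in J}f_j$, where $\sup|q_J-1|\le\rho$. If $|J|=2$, then $q_J$ is also $\rho$-Lipschitz.

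**Condition 4.** The set $\mathcal S$ is nonempty. For each $u\in\mathcal S$, the function $m_u$ is twice continuously differentiable on its closed domain, and for some $j\in u$, the derivative $\partial m_u/\partial x_j$ does not vanish identically on $\{|x_j|=1\}$.

Condition 3 is of the type used for bivariate backfitting by Opsomer and Ruppert (1997). The slope requirement in Condition 4 holds on an open dense set of identifiable $C^2$ components.

Constants may depend on $\sigma$, $C_f$, the important components, and the marginal densities of their arguments. These are held fixed in asymptotic statements. Constants do not depend on $n$, $d$, $\tau$ or $\rho$ unless we say so.

Let $\Delta$ be the maximum degree of a dependency graph for $\mathbf X$, that is, a graph in which disjoint sets of predictors not joined by an edge are independent. The complete graph always qualifies, and independent predictors have $\rho=\Delta=0$. For $n,d\ge2$, put

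$$L=\log(dn),\qquad\Gamma=\begin{cases}\exp\{\min(\tau,d)\},&\kappa=1,\\1+\min(\tau,\Delta),&\kappa=0.\end{cases}$$

**Theorem 1.** *Under Conditions 1–4, there are positive constants $\tau_0,c_0,C_0$ and an event of probability at least $1-1/n$ on which the following holds simultaneously for all $\tau\ge\tau_0$ satisfying*

$$C_0\Gamma^{C_0}\left\{\frac{\tau^5L}{n}+\rho\left(1+\frac{\tau^6L}{n}\right)\right\}\le1. \tag{4.1}$$

*Backfitting converges at every feasible $\lambda$, problem (3.1) has an optimizer, and every optimizer has these properties.*

*(a) $\hat\lambda_u\ge c_0\tau$ for all $u\in\mathcal S$, and $\sum_u\sup|\hat m_u-m_u|\le C_0/\tau$.*

*(b) $\widehat{\mathcal I}=\mathcal I$ and $\mathcal M\subset\widehat{\mathcal M}\subset\mathcal M\cup\mathcal O$. In particular, $\widehat{\mathcal M}=\mathcal M$ under strong heredity.*

*(c) $\widetilde{\mathcal M}=\mathcal M$, with or without heredity.*

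*(d) Suppose that $f_k$ is even and $m_{jk}$ is odd in $x_k$ whenever $j\in\mathcal O$ and $\{j,k\}\in\mathcal I$. If also $C_0\Gamma^{C_0}\tau^6L/n\le1$, then $\widehat{\mathcal M}=\mathcal M$.*

The event does not depend on $\tau$, so the theorem covers any data-driven budget in the stated range. The toy example of Dong and Wu, which has three orphans, satisfies Conditions 1–4 and the symmetry assumption in (d). Checking (4.1) gives the following consequences.

**Corollary 1.** *Under Conditions 1–4, $P(\widetilde{\mathcal M}=\mathcal M,\ \widehat{\mathcal I}=\mathcal I)\to1$ in each of the following cases. Under strong heredity, the same holds with $\widehat{\mathcal M}$ in place of $\widetilde{\mathcal M}$.*

*(i) The budget $\tau\ge\tau_0$ is fixed, $\rho\le c$ and $\log d\le cn$, where $c>0$ is a small constant depending on $\tau$. Either algorithm may be used.*

*(ii) The predictors are independent, $\tau\to\infty$ and $\tau^5L/n\to0$. Either $d$ is fixed or $\kappa=0$.*

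*(iii) We have $\tau\to\infty$, $\tau^6L/n\to0$ and $\rho\le c$. Either $d$ is fixed, or $\kappa=0$ and $\Delta$ is bounded. Here $c>0$ depends on $d$ or on the bound for $\Delta$, respectively.*

The order of $\log d$ in (i) cannot be improved by any method. Take independent uniform predictors, standard normal errors, and $Y=X_j+\epsilon$ with $j$ unknown. The pairwise Kullback–Leibler divergences equal $n/3$. By Fano's inequality, every selector fails for some $j$ with probability at least $1-(n/3+\log2)/\log d$.

The proof of Theorem 1 rests on the boundary bias of local constant smoothing (Fan and Gijbels (1996)). This bias contributes order $\tau^{-3}$ to the criterion, so a unit of budget spent on important terms gains order $\tau^{-4}$. We show that an unimportant term other than an orphan gains less. The budget also limits the combined effect of all the smoothers, however many there are.

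## 5. Two Counterexamples

**Theorem 2.** *Let the predictors be independent and uniform on $[-1,1]$, and let $\epsilon\sim N(0,1)$ be independent of them. The following statements hold for either algorithm.*

*(a) Let $d=2$ and*
$$Y=(1-\cos\pi X_1)(1-\cos\pi X_2)+\vartheta X_1X_2+\epsilon,$$
*where $\vartheta>0$ is fixed and sufficiently small. If $\tau\to\infty$ and $\tau^6\log n/n\to0$, then $P(\hat\lambda_1+\hat\lambda_2>c)\to1$ for some $c>0$, although $\mathcal M=\emptyset$.*

*(b) Let $d=3$, $Y=X_3+\epsilon$, and $\tau=n^\gamma$ with $1/5<\gamma<1/4$. Then $P(\max_{j<k}\hat\lambda_{jk}>\tau^{1/2})\to1$, although $\mathcal I=\emptyset$.*

Both models satisfy Conditions 1–4, and both budgets satisfy $\tau^4/n\to0$. In (a), an orphan is selected because it corrects the smoothing bias of an interaction. Thus $\mathcal O$ cannot be removed from Theorem 1(b). In (b), an interaction is selected because it fits noise. Thus the exponent five in Corollary 1(ii) is sharp.

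## 6. Discussion

Several restrictions remain. The dependence must be weak, and the Gaussian copula designs simulated by Dong and Wu are not covered. The number of important terms is fixed, and components whose normal derivatives vanish on the whole boundary are excluded. For $\kappa=1$ and $d\ge\tau$, condition (4.1) allows only logarithmic growth of $\tau$, because our bound on the accumulated transfers is exponential. We do not know whether this last restriction is necessary.

Our results concern global optimizers of a nonconvex problem. We have not shown that coordinate descent finds one, or that the BIC chooses a budget satisfying (4.1).

## Appendix: Proofs

### A.1. Notation and the backfitting equations

We write $x\lesssim y$ for $x\le C\Gamma^Cy$. Plain constants $c,C$ do not involve $\Gamma$. Put

$$a_u=\max(1,\lambda_u),\qquad w_u=\min(1,\lambda_u),\qquad h=\max_{u\in\mathcal S}a_u^{-1},$$

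$$\delta=\tau^2(L/n)^{1/2},\qquad\eta=\max_u(a_u^{|u|}L/n)^{1/2}.$$

Throughout, $\tau\ge1$ and $C\Gamma^C(\rho+\delta)\le1$ for a sufficiently large $C$. This follows from (4.1) for large $C_0$, and it holds eventually in Theorem 2. Note that $\sum_uw_ua_u=\tau$, $h\ge1/\tau$ and $\eta\le\delta/\tau$.

Write $\partial_u=\partial/\partial\lambda_u$ and $\Lambda=\sum_u\lambda_u\partial_u$. For an index set $W$, write $D_W=\prod_{j\in W}\partial/\partial x_j$. For a function $g(x_J)$ with an assigned *scale* $s\ge1$, let

$$|g|_s=\sum_{W\subset J}s^{-|W|}|D_Wg|,\qquad\|g\|=\sup|g|_s.$$

Let $\|g\|_*$ be the supremum of the averages of $|g|_s$ over boxes $\prod_j[-r_j,r_j]$ with $0<r_j\le1$. For $|J|\le2$, we have $\int|g|_s\le4\|g\|_*\le4\|g\|$. The norm of a family of functions is the sum of their norms.

A *node* $\nu$ is either a term $u$ or, if $\kappa=1$, a transfer index $(u,j)$. In both cases its *parent* is $u$ and its scale is $a_u$. Its coordinate set $J(\nu)$ is $u$ or $\{j\}$, respectively. For $u=\{j,k\}$, put $A_{(u,j)}=(I-Z_j)Z_k$. Define

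$$e_u=m_u-\hat m_u,\qquad e_{(u,j)}=-t_{u,j},\qquad B_\nu=A_\nu S_u,\qquad b_\nu=A_\nu(I-S_u)m_u.$$

Every $B_\nu$ annihilates constants. The algorithm therefore performs the updates

$$e_\nu\leftarrow b_\nu-B_\nu\epsilon-\sum_{\mu\in\operatorname{In}(\nu)}B_\nu e_\mu.$$

Here $\operatorname{In}(\nu)$ contains all terms except the parent $u$. If $u$ is a pair, it also contains the transfers from earlier pairs. If $u=\{j\}$, it also contains the transfers $(v,l)$ with $l>j$.

As in Buja, Hastie and Tibshirani (1989), these updates are the Gauss–Seidel iteration for a linear system, which we write as

$$(I+T)e=b-\xi,\qquad\xi_\nu=B_\nu\epsilon. \tag{A.1}$$

At its solution, $R=\operatorname{Var}_n(\epsilon+r)$, where $r=\sum_{u\in\mathcal U}e_u$.

Let $P_n$ be the empirical measure, $P$ the law of $\mathbf X$, and $P_0$ the product of its marginals. A superscript $P$ or $0$ means that the smoothers use $P$ or $P_0$ in place of $P_n$, and that the noise is omitted.

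### A.2. Bounds for a single smoother

The first lemma is a localized form of the Koksma–Hlawka inequality.

**Lemma 1.** *With probability at least $1-1/n$, the following holds for all $|J|\le4$, all $s_j\ge1$ with $s=\prod_{j\in J}s_j\le n/L$, and all $F(x_J)$ with continuous derivatives $D_WF$, $W\subset J$:*

$$|(P_n-P)F|+|P_n\epsilon F|\le C(sL/n)^{1/2}V(F),\qquad P_n|F|\le CV(F),$$

*where $V(F)=\sum_{W\subset J}\int|D_WF|/\prod_{j\in W}s_j$.*

*Proof.* Apply Bernstein's inequality to the at most $d^4(Cn)^8$ boxes in at most four coordinates with corners on a grid of mesh $1/n$. Bracketing gives

$$|(P_n-P)(H)|\le C\{(\operatorname{vol}(H)L/n)^{1/2}+L/n\}$$

for every box $H$ in at most four coordinates. Given the design, such boxes cut out at most $Cd^4(n+1)^8$ subsets of the sample. Condition 1 then gives $|P_n\epsilon1_H|\le C\{P_n(H)L/n\}^{1/2}$ for all of them. For large $C$, both bounds hold with the required probability.

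Divide axis $j$ into $\lceil s_j\rceil$ equal intervals. On an interval $[y_0,y_0+\ell]$,

$$F(x)=\frac1\ell\int F(y)\,dy+\int F'(y)\left\{\frac{y-y_0}{\ell}-1(y>x)\right\}dy.$$

Applying this identity in every coordinate represents $F$ as a signed mixture of indicators of boxes, each contained in one cell. The total mass of the mixture is at most $CsV(F)$. Each such box has $P_n(H)\le C/s$ and $|(P_n-P)(H)|+|P_n\epsilon1_H|\le C\{L/(ns)\}^{1/2}$. Integrating these bounds proves the lemma. ∎

From now on we work on this event.

**Lemma 2.** *Let $\nu$ have parent $u$, and put $a=a_u$. Let $g(x_J)$ have scale $s\le\tau$, with $|J|\le2$. Let $\tilde B$ denote either $B_\nu/w_u$ (zero if $w_u=0$) or $a\partial_uB_\nu$.*

*(i) $\|\tilde B^0g\|\le C\|g\|$ and $\|(\tilde B^P-\tilde B^0)g\|\le C\rho\|g\|$. Both bounds also hold with $\|\cdot\|_*$ on both sides.*

*(ii) If $|u\cap J|\le1$, then $\|\tilde B^0g\|\le Ca\|g\|_*$ and $\|(\tilde B^P-\tilde B^0)g\|\le C\rho a\|g\|_*$.*

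*(iii) $\|\tilde B\epsilon\|\le C(a^{|u|}L/n)^{1/2}$ and $\|(\tilde B-\tilde B^P)g\|\le C(a^{|u|}s^{|J|}L/n)^{1/2}\|g\|$.*

*The bounds on $\tilde B^0$ also hold for $w_u^{-1}(\lambda_u\partial_u)^2B^0_\nu$.*

*Proof.* Normalize the kernel as $K=a^{|u|}\exp(-\lambda_u^2|x-y|^2/2)$, and hold $a$ fixed when differentiating. Applying a bounded number of the operators $a^{-1}\partial/\partial x_j$, $a^{-1}\partial/\partial y_j$ and $a\partial_u$ produces a kernel $K'$ with

$$|K'|\le Ck(x-y),\qquad k(z)=\prod_{j\in u}\frac{a}{\cosh(az_j)}.$$

The denominators $P_0K$ and $PK$ are bounded below. By Lemma 1, so is $P_nK$.

By the quotient rule, each scaled derivative of $S_u^0g$ at $x$ is bounded by

$$C\int k(x_u-y_u)|g(y_J)|\,dy_{u\cup J}. \tag{A.2}$$

By Condition 3, the same bound holds for $(S_u^P-S_u^0)g$ with an extra factor $\rho$. The operator $A_\nu$ only takes signed sums of evaluations with some coordinates set to zero. This gives (ii) and the $\|\cdot\|$ bounds in (i).

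For the $\|\cdot\|_*$ bounds, average (A.2) over a centered box, possibly with some coordinates fixed at zero. The resulting weight on $y$ is a product of symmetric unimodal functions of bounded mass. It is therefore a mixture, of bounded mass, of uniform densities on centered boxes. The average is thus at most $C\|g\|_*$.

For (iii), apply Lemma 1 to $K'$ and $K'g$, giving a shared coordinate the scale $\max(a,s)$. The Leibniz rule yields $V(K')\le C$ and $V(K'g)\le C\|g\|$, and the quotient rule gives the stated bounds.

These arguments bound $B_\nu$ and its scaled derivatives in $\lambda_u$. When $\lambda_u<1$, the additional factor $w_u$ follows by integrating $\partial_uB_\nu$ from zero, where $B_\nu=0$. For the last assertion, use $(\lambda_u\partial_u)^2=\lambda_u\partial_u+\lambda_u^2\partial_u^2$ and $\lambda_u=w_ua$. ∎

**Lemma 3.** *Let $\nu$ have parent $u\in\mathcal S$, and put $a=a_u$. For $p=0,1,2$,*

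$$|\Lambda^pb^0_\nu|_a(x)\le C\Big\{a^{-2}+a^{-1}\sum_{j\in J(\nu)}e^{-a(1-|x_j|)}\Big\},\qquad\|\Lambda^p(b^P_\nu-b^0_\nu)\|\le C\rho a^{-2}.$$

*In particular, $\|\Lambda^pb^0_\nu\|\le C/a$ and $\|\Lambda^pb^0_\nu\|_*\le C/a^2$.*

*Proof.* For $\lambda_u<1$, use Lemma 2. Otherwise, fix $x^*$ and expand $m_u$ to first order there. By (A.2), the remainder contributes $O(a^{-2})$ to all the required derivatives at $x^*$. The linear part contributes $-\sum_jD_jm_u(x^*)\omega_j(x_j)$, where, with the univariate kernel,

$$\omega_j(x)=\frac{\int K(x,y)(y-x)f_j(y)\,dy}{\int K(x,y)f_j(y)\,dy}.$$

Replacing $f_j(y)$ by $f_j(x_j^*)$ in the numerator changes its scaled derivatives at $x_j^*$ by $O(a^{-2})$. The remaining integral is

$$a\lambda_u^{-2}\{e^{-\lambda_u^2(1+x)^2/2}-e^{-\lambda_u^2(1-x)^2/2}\},$$

whose scaled derivatives are $O(a^{-1}e^{-a(1-|x|)})$. Applying $A_\nu$ preserves the resulting bound.

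For the second claim, put $\tilde q=q_u-q_u(x^*)$ and $\tilde m=m_u-m_u(x^*)$. Then

$$(S^P_u-S^0_u)m_u=\frac{S^0_u(\tilde q\tilde m)-(S^0_u\tilde q)(S^0_u\tilde m)}{S^0_uq_u}.$$

Now use (A.2), together with $|\tilde q(y)|\le\rho|y-x^*|$ and $|\tilde m(y)|\le C|y-x^*|$. ∎

### A.3. The backfitting limit

**Lemma 4.** *Backfitting converges at every feasible $\lambda$ to the unique solution of (A.1), which is smooth in $\lambda$. The inverses of $I+T$ and of its block $I+T_{\mathcal{UU}}$ have norm $\lesssim1$ with respect to $\|\cdot\|$. For $p=0,1$,*

$$\|\Lambda^pe^0\|\lesssim h,\qquad\|\Lambda^p(e^P-e^0)\|\lesssim\rho h,\qquad\|\Lambda^p(e-e^P)\|\lesssim\delta h,$$

$$\|\Lambda^pe^0\|_*\lesssim h^2,\qquad\|\Lambda^p(e^P-e^0)\|_*\lesssim\rho h^2.$$

*Proof.* We bound the entries of $T^0$, $T^P-T^0$ and $T-T^P$ in turn. The same bounds hold after applying $\Lambda$, because $\lambda_u\partial_u=w_ua_u\partial_u$.

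Under $P_0$, smoothing does not create dependence on a new coordinate. Hence $T^0_{\nu\mu}=0$ unless $J(\nu)\subset J(\mu)$. The nonzero entries therefore lead only

- from a pair containing $j$ to $\{j\}$ or to a transfer $(u,j)$;
- from $\{j\}$ to a transfer $(u,j)$;
- from a transfer $(v,j)$ to a later transfer $(u,j)$.

Let $N_0$ be the nonnegative matrix with entries $Cw_u$ in these positions, where $u$ is the parent of the row. By Lemma 2(i), it bounds the entries of $T^0$ in either norm. Summing over paths shows that the column sums of $\sum_{l\ge0}N_0^l$ are at most $C$ if $\kappa=0$. If $\kappa=1$, they are at most

$$C\max_j\prod_{u\ni j}(1+Cw_u)\le Ce^{C\min(\tau,d)}.$$

In either norm, the entry bounds for $T^P-T^0$ have column sums at most $C\rho\sum_uw_u\le C\rho\min(\tau,d^2)$. This is $\lesssim\rho$ if $\kappa=1$.

If $\kappa=0$, suppose that some $k\in u$ is at graph distance greater than two from $v$. Then either $X_u$ is independent of $X_v$, or $X_k$ is independent of the other variables in $u\cup v$. In both cases, $S_u^P$ maps functions of $x_v$ to functions free of $x_k$, so $T^P_{uv}=T^0_{uv}=0$. The column sums are thus at most $C\rho\min\{\tau,(1+\Delta)^4\}\lesssim\rho$.

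By Lemma 2(iii), the entry bounds for $T-T^P$ have column sums at most $C\tau(L/n)^{1/2}\sum_uw_ua_u=C\delta$. Transfers are univariate, so

$$\text{a transfer column of }T-T^P\text{ has sum at most }C\delta\tau^{-1/2}. \tag{A.3}$$

Thus the entries of $T$ are bounded by a nonnegative matrix $N=N_0+N_1$, where $N_1$ has column sums $\lesssim\rho+\delta$. The series

$$\sum_lN^l=\sum_l\{(I-N_0)^{-1}N_1\}^l(I-N_0)^{-1}$$

converges and has column sums $\lesssim1$. This proves the inverse bounds. The same argument bounds $(I+T^P)^{-1}$ and $(I+T^0)^{-1}$ in both norms.

The positive vector $\mathbf v=(I-N)^{-1}\mathbf1$ satisfies $N\mathbf v=\mathbf v-\mathbf1\le\theta\mathbf v$ for some $\theta<1$. Each Gauss–Seidel sweep therefore contracts the norm $\max_\nu\|g_\nu\|/\mathbf v_\nu$, which proves convergence. Smoothness in $\lambda$ follows from that of the operators.

Finally, $(I+T^0)e^0=b^0$, and

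$$(I+T^P)(e^P-e^0)=b^P-b^0-(T^P-T^0)e^0,$$

$$(I+T)(e-e^P)=b-b^P-\xi-(T-T^P)e^P. \tag{A.4}$$

Lemma 2(iii), with $m_u$ given scale one, yields $\|\Lambda^p(b-b^P-\xi)\|\le C\delta/\tau\le C\delta h$. Together with Lemma 3, these three equations prove the bounds for $p=0$. Applying $\Lambda$ to the equations proves them for $p=1$. ∎

### A.4. The population criterion

Put $Q(\lambda)=\operatorname{Var}_0(r^0)$. The structure of $T^0$ gives

$$e^0_u=b^0_u\quad(|u|=2),\qquad e^0_j=b^0_j-\sum_{u\in\mathcal I,\,u\ni j}B^0_jb^0_u. \tag{A.5}$$

Thus $Q$ depends only on the inverse bandwidths of the important terms and the orphans. Lemmas 2 and 3 show, for all $\lambda\ge0$ and $p\le2$, that

$$\|\Lambda^pe^0_{\mathcal U}\|\le Ch,\qquad\|\Lambda^pe^0_{\mathcal U}\|_*\le Ch^2,\qquad|\Lambda^pQ|\le Ch^3. \tag{A.6}$$

For a pair $u$, let $b_u^{(j)}=E_0(b_u^0\mid X_j)$ and $b_u^\circ=b^0_u-\sum_{j\in u}b_u^{(j)}$. Hoeffding's orthogonal decomposition gives

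$$Q=\sum_{u\in\mathcal I}\operatorname{Var}_0(b_u^\circ)+\sum_j\operatorname{Var}_0\Big\{(I-S^0_j)\Big(m_j+\sum_{u\in\mathcal I,\,u\ni j}b_u^{(j)}\Big)\Big\}. \tag{A.7}$$

**Lemma 5.** *We have $Q\ge ch^3$. For each fixed $c_1>0$, as $\tau\to\infty$,*

$$\Lambda Q=-3Q+o(\tau^{-3}),$$

*uniformly over feasible $\lambda$ with $\min_{u\in\mathcal S}\lambda_u\ge c_1\tau$.*

*Proof.* We first record a boundary calculation. Suppose that functions $g_\tau$ of a fixed set of variables satisfy

$$|g_\tau(x)|\le C\Big\{\tau^{-2}+\tau^{-1}\sum_je^{-c\tau(1-|x_j|)}\Big\}. \tag{A.8}$$

Suppose also that $\tau g_\tau\to\Psi_{j,\pm}(y,x_{-j})$ at $x_j=\pm(1-y/\tau)$, for each $y\ge0$ and interior $x_{-j}$. We call these limits the *profiles*. Then

$$\tau^3\operatorname{Var}_0(g_\tau)\to\sum_{j,\pm}f_j(\pm1)\int_0^\infty E_0\Psi_{j,\pm}(y,X_{-j})^2\,dy. \tag{A.9}$$

To see this, split the cube according to the nearest face, and use dominated convergence on $y\le y_0$. The rest contributes $O(e^{-2cy_0}+\tau^{-1})$, and the mean of $g_\tau$ is $O(\tau^{-2})$.

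Let $\psi=\phi/\Phi$ be the ratio of the standard normal density to its distribution function. In the proof of Lemma 3, a change of variables gives $a\omega_j\{\pm(1-y/a)\}\to\mp\psi(y)$. Hence, if $\lambda_u/\tau\to\theta_u>0$, then $b_u^0$ satisfies (A.8). Its profile is zero for $j\notin u$, and for $j\in u$ it is

$$p_u=\pm\,(D_jm_u)|_{x_j=\pm1}\;\theta_u^{-1}\psi(\theta_uy).$$

The operator $A_u$ does not alter this profile, because $D_jm_{jk}$ vanishes at $x_k=0$.

*Lower bound.* By Condition 4, some profile of each important term is nonzero. For a pair $\{j,k\}$, that profile vanishes at $x_k=0$, so it is nonconstant in $x_k$. The profile $p_u-E_0(p_u\mid y)$ of $b^\circ_u$ is therefore also nonzero. By (A.9), the quantities $a_j^3\operatorname{Var}_0(b_j^0)$ for $j\in\mathcal M$ and $a_u^3\operatorname{Var}_0(b_u^\circ)$ for $u\in\mathcal I$ have positive limits as their scales diverge.

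These variances are also positive at every finite inverse bandwidth. Indeed, the kernel is then bounded below, so the weight distributions of a univariate smoother are uniformly less than one apart in total variation. Consequently, $S^0_j$ strictly contracts the oscillation, and $S^0_{jk}$ strictly contracts the seminorm

$$\sup|g(x,y)-g(x',y)-g(x,y')+g(x',y')|.$$

By identifiability, these seminorms are positive on the important components. So $(I-S_j^0)m_j$ is not constant, and $(I-S_{jk}^0)m_{jk}$ is not additive. Continuity now bounds each variance below by $ca_u^{-3}$.

By (A.7), $a_u^{-3}\le CQ$ for $u\in\mathcal I$. The operator $S_j^0$ is uniformly bounded on $L^2$ by (A.2), and $E_0(b_u^0)^2\le Ca_u^{-3}$. Thus, for $j\in\mathcal M$,

$$ca_j^{-3/2}\le Q^{1/2}+C\sum_{u\in\mathcal I}a_u^{-3/2}\le CQ^{1/2}.$$

This proves $Q\ge ch^3$.

*Derivative.* Take any sequence of $\lambda$ as in the statement, with $\tau\to\infty$. Pass to a subsequence on which $\lambda_u/\tau\to\theta_u$ for all important terms and orphans.

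If $\theta_j=0$, then $j$ is an orphan. Lemma 2(i) and (ii) give $E_0(e_j^0)^2\le Ca_j\tau^{-4}=o(\tau^{-3})$, so this component may be dropped. By (A.2) and (A.5), the rest of $r^0$ satisfies (A.8), with profiles

$$\Psi_{j,\pm}=\sum_{u\in\mathcal S,\,u\ni j}p_u-H_{\theta_j}\sum_{u\in\mathcal I,\,u\ni j}E_0(p_u\mid y).$$

Here $H_0=0$, and for $\theta>0$, $H_\theta$ is the local constant smoother for Lebesgue measure on $[0,\infty)$ with inverse bandwidth $\theta$.

Replacing $\lambda$ by $z\lambda$ replaces $\Psi(y,\cdot)$ by $z^{-1}\Psi(zy,\cdot)$. By (A.9), the functions $\varphi_\tau(z)=\tau^3Q(z\lambda)$ converge pointwise on $[1/2,2]$ to $Fz^{-3}$, for some number $F$. Their second derivatives are uniformly bounded by (A.6). Hence $\varphi_\tau'(1)\to-3F$, and $\tau^3(\Lambda Q+3Q)\to0$ along the subsequence. The original sequence was arbitrary, which proves uniformity. ∎

### A.5. The sample criterion

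For families $g,g'$ indexed by terms, write $\bar g=\sum_ug_u$. Apply Lemma 1 and Condition 3 to $g_u$ and to the products $g_ug'_v$, which involve at most four coordinates. Summing gives

$$|\operatorname{Cov}_n(\epsilon,\bar g)|\le C\eta\|g\|_*,\qquad|\operatorname{Cov}_n(\bar g,\bar g')|\le C\|g\|_*\|g'\|, \tag{A.10}$$

$$|(\operatorname{Cov}_n-\operatorname{Cov}_0)(\bar g,\bar g')|\le C(\rho+\delta)\|g\|_*\|g'\|. \tag{A.11}$$

**Lemma 6.** *For all feasible $\lambda$ and $p=0,1$,*

$$|\Lambda^p(R-\operatorname{Var}_n\epsilon-Q)|\lesssim(\rho+\delta+\tau\delta^2)h^3.$$

*Proof.* We have $R-\operatorname{Var}_n\epsilon=\operatorname{Var}_n(r)+2\operatorname{Cov}_n(\epsilon,r)$. Use Lemma 4, (A.10) and (A.11). Since $\eta\le\delta h$, the covariance is $\lesssim\delta h^3+\delta^2h^2$ in absolute value. Replacing $r$ by $r^P$ in the variance has an error of the same order. Replacing $r^P$ by $r^0$, and then $P_n$ by $P_0$, has an error $\lesssim(\rho+\delta)h^3$. Finally, $h^2\le\tau h^3$.

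For $p=1$, apply the same steps to $\Lambda R=2\operatorname{Cov}_n(\epsilon+r,\Lambda r)$. ∎

### A.6. Proof of Theorem 1

Put $\zeta=\tau\delta^2+\rho(1+\tau^2\delta^2)$, which is the expression in braces in (4.1). By increasing $C_0$, we can make any quantity that is $\lesssim\zeta^{1/2}$ smaller than a prescribed constant. Convergence and the existence of an optimizer follow from Lemma 4.

*Step 1: Important terms.* Compare $\hat\lambda$ with the vector that divides $\tau$ equally among $\mathcal S$. Lemmas 5 and 6 and (A.6) give $ch^3\le C\tau^{-3}$ at $\hat\lambda$. Thus $h\le C/\tau$, and $\hat\lambda_u\ge c_0\tau$ on $\mathcal S$ once $\tau_0$ is large. Moreover,

$$\sum_u\sup|e_u|\le\|e^0_{\mathcal U}\|+\|e-e^0\|\le C/\tau.$$

This proves (a). Increasing $\tau_0$ gives (c).

*Step 2: The marginal value of the budget.* At a minimizer on the simplex, the derivatives $\partial_uR$ agree on all positive coordinates. Their common value is $\Lambda R/\tau$. Lemmas 5 and 6 therefore give

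$$\hat\lambda_u>0\quad\Longrightarrow\quad\partial_uR(\hat\lambda)\le-c\tau^{-4}. \tag{A.12}$$

*Step 3: Unimportant directions.* Put $\beta=\tau^{-2}(1+\tau\delta)$. At $\hat\lambda$, we have $\|e\|\lesssim1/\tau$, $\|e\|_*\lesssim\beta$ and $\eta\le\beta$. Fix $u\notin\mathcal S$ and let $y=\partial_ue$. By (A.10),

$$|\partial_uR|=2|\operatorname{Cov}_n(\epsilon+r,\partial_ur)|\lesssim\beta\|y_{\mathcal U}\|. \tag{A.13}$$

Differentiating (A.1) gives $(I+T)y=g$. The source $g$ vanishes except at nodes with parent $u$, where

$$g_\nu=-(\partial_uB_\nu)\Big(\epsilon+\sum_{\mu\in\operatorname{In}(\nu)}e_\mu\Big).$$

At those nodes, let $g_\nu^\circ=-\sum_{\mu\in\operatorname{In}(\nu)}(\partial_uB^0_\nu)e_\mu$. Each input shares at most one coordinate with $u$. Dividing the bounds in Lemma 2(ii) and (iii) by $a_u$ yields

$$\|g^\circ_\nu\|\lesssim\beta,\qquad\|g_\nu-g_\nu^\circ\|\lesssim(L/n)^{1/2}(1+\tau\|e\|)+\rho\beta\lesssim\delta\tau^{-2}+\rho\beta.$$

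In particular, $\|y\|\lesssim\beta$.

Now restrict the system to the term rows. The matrix $T^0$ has no entry leading from a transfer to a term. By (A.3), the transfers therefore contribute $\lesssim(\rho+\delta\tau^{-1/2})\beta$ to these rows. Inverting $I+T_{\mathcal{UU}}$ gives

$$\|y_{\mathcal U}\|\lesssim\|g_u^\circ\|+\delta\tau^{-2}+(\rho+\delta\tau^{-1/2})\beta.$$

Since $\delta(1+\tau\delta)+(\rho+\delta\tau^{-1/2})(1+\tau\delta)^2\le C\zeta^{1/2}$, substitution in (A.13) yields

$$\tau^4|\partial_uR|\lesssim\tau^4\beta\|g_u^\circ\|+\zeta^{1/2}. \tag{A.14}$$

*Step 4: Exact zeros.* If $u$ is an unimportant pair, then $g_u^\circ=0$, because the pair rows of $T^0$ vanish for all $\lambda$. Thus (A.12) and (A.14) force $\hat\lambda_u=0$. This proves $\widehat{\mathcal I}=\mathcal I$, and it shows that $e_v=0$ for all pairs $v\notin\mathcal I$.

For $j\notin\mathcal M$, it follows that

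$$g_j^\circ=-\sum_{v\in\mathcal I,\,v\ni j}(\partial_jB^0_j)e_v.$$

This sum is empty unless $j$ is an orphan. The same comparison therefore proves (b).

Under the assumptions of (d), $e^0_v$ is odd in $x_k$ for each $v=\{j,k\}$ in this sum. Hence $B_j^0e_v^0=0$ for every $\lambda_j$. Lemma 2(ii) gives

$$\|g_j^\circ\|\le C\|e-e^0\|_*\lesssim\rho\tau^{-2}+\delta/\tau.$$

The first term on the right of (A.14) is then $\lesssim(1+\tau\delta)(\rho+\tau\delta)$. It is small because $\tau^2\delta^2=\tau^6L/n$. Thus $\hat\lambda_j=0$, which proves (d). ∎

### A.7. Proof of Theorem 2

Here $\rho=0$ and $\Gamma$ is bounded.

*Part (a).* Write $a=\lambda_{12}$ and $g_a=b_{12}^{(1)}$, and let $S^{[t]}$ be the univariate population smoother with inverse bandwidth $t$. By (A.7) and symmetry,

$$Q(\lambda_1,\lambda_2,a)=Q(0,0,a)-G_a(\lambda_1)-G_a(\lambda_2),$$

where $G_a(t)=\operatorname{Var}_0g_a-\operatorname{Var}_0\{(I-S^{[t]})g_a\}$.

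Let $p(x)=1-\cos\pi x$ and $p_a=A_1S^{[a]}p$. The odd component $\vartheta x_1x_2$ contributes nothing to $g_a$, so $g_a=pE_0p-p_aE_0p_a$. Because $p'(\pm1)=0$, Taylor expansion gives

$$a^2(p_a-p)\to\{p''-p''(0)\}/2=-\pi^2p/2,$$

boundedly and pointwise on $(-1,1)$. Since $E_0p=1$, we obtain $a^2g_a\to\pi^2p$ in the same sense. Therefore

$$a^4G_a(t)\to\pi^4\big[\operatorname{Var}_0p-\operatorname{Var}_0\{(I-S^{[t]})p\}\big].$$

This limit tends to $\pi^4/2$ as $t\to\infty$. Fix $t\ge1$ for which it exceeds three. We also have

$$|G_a(s)|\le Csa^{-4}\quad(0\le s\le1),\qquad Q(0,0,a)\le C(a^{-4}+\vartheta^2a^{-3}),$$

and neither $t$ nor $C$ depends on $\vartheta$. Lemma 5 then gives $|\partial_{12}Q(0,0,a)|\le\{3C\vartheta^2+o(1)\}a^{-4}$.

Uniformly over feasible $\lambda$ with $\lambda_1+\lambda_2\le c\le1$, it follows that

$$\tau^4\{Q(t,0,\tau-t)-Q(\lambda)\}\le3C\vartheta^2t+Cc-3+o(1).$$

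For small $\vartheta$ and $c$, the right side is eventually below $-1$. At all these points, $h=O(1/\tau)$, and the error in Lemma 6 is $o(\tau^{-4})$ because $\tau\delta\to0$. Hence no such $\lambda$ minimizes $R$.

*Part (b).* Put $\eta_0=(\tau L/n)^{1/2}$. Since $1/5<\gamma<1/4$,

$$\delta\to0,\qquad\tau^{-2}=o(\eta_0),\qquad\eta_0=o(1/\tau),\qquad\eta_0^2+\eta_0/\tau=o(\tau^2/n).$$

First consider any feasible $\lambda$ whose pair coordinates are all at most $\tau^{1/2}$. Then $a_u^{|u|}\le\tau$ for every $u$, so $\eta\le\eta_0$. Lemma 2(iii) and (A.4) give $\|e-e^0\|\le C\eta_0(1+\tau^{1/2}h)$. Lemma 5 and (A.11) give $\operatorname{Var}_n(r^0)\ge ch^3$. Using (A.10) and $\tau\eta_0^2=o(\eta_0)$, we obtain

$$R-\operatorname{Var}_n\epsilon\ge ch^3-C\eta_0h^2-C\eta_0^2\ge-C\eta_0^2. \tag{A.15}$$

Next take $\lambda_{12}=\lambda_3=a=\tau/2$, with all other coordinates zero. For either algorithm, the term equations are

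$$e_{12}=-B_{12}\epsilon-B_{12}e_3,\qquad e_3=b_3-B_3\epsilon-B_3e_{12}.$$

We have $B_{12}^0e_3=0$, $B_3^0e_{12}=0$ and $\|e\|\le C/\tau$. By Lemma 2(iii), each of $B_{12}e_3$, $B_3e_{12}$, $B_3\epsilon$ and $b_3-b_3^0$ has norm $O(\eta_0)$. Thus $r=-B_{12}\epsilon+\bar g$, with $\|g\|\le C/\tau$ and $\|g\|_*\le C\eta_0$. By (A.10),

$$R=\operatorname{Var}_n(\epsilon-B_{12}\epsilon)+O(\eta_0/\tau). \tag{A.16}$$

Let $s(x)\in\mathbb R^n$ be the weight vector of $S_{12}$ at $x$. Let $G$ be the matrix whose $i$th row is

$$s(X_{i1},X_{i2})-s(0,X_{i2})-s(X_{i1},0).$$

At the sample points, $G\epsilon$ differs from $B_{12}\epsilon$ by a constant. The variance in (A.16) is therefore at most $|\epsilon-G\epsilon|^2/n$.

By Lemma 1, uniformly over $x$ at distance at least $a^{-1/2}$ from the boundary,

$$\sum_le^{-a^2|x-X_{l,12}|^2/2}\sim\frac{n\pi}{2a^2},\qquad\sum_le^{-a^2|x-X_{l,12}|^2}\sim\frac{n\pi}{4a^2}.$$

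At such points, $|s(x)|^2\sim a^2/(\pi n)$, and the weight of an observation at its own location is asymptotic to $2a^2/(\pi n)$.

For all $x$, we have $s_l(x)\le Ck(x-X_{l,12})/n$, with $k$ as in Lemma 2. Weight vectors at points at least $a^{-1/2}$ apart thus have inner product $o(a^2/n)$. All but $o(n)$ observations have both coordinates at least $a^{-1/2}$ from $\{-1,0,1\}$, and each remaining row contributes $O(a^2/n)$ to the traces below. Consequently,

$$\operatorname{tr}G\sim2a^2/\pi,\qquad\operatorname{tr}(G^TG)\sim3a^2/\pi.$$

The absolute row sums of $G$ are at most three. Its absolute column sums are at most $Ca$, by the bound on $s_l$ and Lemma 1. Hence $\|G\|_{\rm op}^2\le Ca$, and $H=G^TG-G-G^T$ has squared Frobenius norm $O(a^3)$. These matrix bounds use only the design part of Lemma 1. Conditioning on the design and applying Chebyshev's inequality, we get

$$\epsilon^TH\epsilon=\operatorname{tr}H+O_p(a^{3/2})=-\{1+o_p(1)\}a^2/\pi.$$

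Since $P_n\epsilon^2-\operatorname{Var}_n\epsilon=O_p(1/n)$, equation (A.16) gives $R-\operatorname{Var}_n\epsilon\le-c\tau^2/n$ with probability tending to one. This is eventually below the bound in (A.15). Every optimizer must then have a pair coordinate greater than $\tau^{1/2}$. ∎
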